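# A Necessary and Sufficient Condition for Gaining Belief in Asynchronous Byzantine Systems with Transparent Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlögl and Schmid showed that, among $n$ asynchronous agents of which at most $f$ are byzantine, an agent believes a persistent fact once it has heard of it over sufficiently many disjoint chains. We weaken this sufficient condition for all protocols. For *transparent* protocols, in which a message determines the history of a correct sender, we give an exact condition: the agent believes a formula if and only if it holds in certain canonical states that can be read off the agent's history. For formulas about faults, occurrences and initial states, we prove this in two cases: for all positive formulas when the environment is unrestricted, and for all persistent formulas when agents act and receive in separate rounds. Belief in a positive formula that does not mention initial states can then be decided in time $n^f$ times a polynomial, at any nesting depth, and the problem is coNP-complete when $f$ is part of the input. Every protocol can be made transparent by lengthening its messages. Without transparency, belief can be undecidable.

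## 1 Introduction

The epistemic analysis of distributed systems, initiated by Halpern and Moses [5], describes a protocol by what its agents know. The Knowledge of Preconditions Principle [10] says that an agent must know every necessary condition of an action it takes. A sufficient condition for knowledge therefore tells a protocol designer when an agent may act. An exact condition also tells the designer that it could not have acted earlier.

When agents may be byzantine, knowledge is too strong a requirement, since an agent cannot exclude that its own perceptions are faulty. Kuznets, Prosperi, Schmid and Fruzsa [7, 8] use instead *belief* $B_i\varphi=K_i(\mathit{correct}_i\to\varphi)$ and *hope* $H_i\varphi=\mathit{correct}_i\to B_i\varphi$; see also [2, 4]. A claim $\varphi$ that reaches agent $i$ through other agents yields only $B_iH_{j_1}\cdots H_{j_m}\varphi$. The sequence $(j_1,\dots,j_m)$ is called a *hope chain*.

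Schlögl and Schmid [15] asked when hope chains give $B_i\varphi$. Their main theorem states that, if $i$ believes the agents in $F$ to be faulty, then more than $f-|F|$ disjoint hope chains avoiding $F$ suffice. They derived an algorithm for detecting faulty agents and a condition for detecting occurrences of events. They raised the question of necessity and set it aside, because the answer depends on the system. In the other direction, [8] gives a communication structure, the multipede, that is necessary for belief in an event. We know of no earlier condition for belief in this model that is both necessary and sufficient.

Related conditions appear in work on reliable communication. Disjoint paths go back to Dolev [3]. Maurer, Tixeuil and Défago [9] use the weaker requirement that no $f$ agents meet all received paths. Hesterberg, Lincoln and Lynch [6] try each candidate fault set and check whether the messages avoiding it agree. Rincon Galeana and Schmid [14] determine the communication guarantees under which the firing rebels problems are solvable. These results say which networks allow a task to be solved. They do not determine what an agent believes at a given history.

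In fact, neither disjoint chains nor cuts determine this. Contradictory reports may convince $i$ that each of $f$ disjoint pairs of agents contains a faulty one. Agent $i$ then cannot name a single faulty agent, yet one message from anybody outside these pairs is enough for belief. We therefore ask: *which formulas does an agent believe, given everything in its history?*

*Detailed contributions:*

1. For all protocols and environments, we give a sufficient condition that is strictly weaker than the one in [15] and than the cut condition (Theorem 3.3).
2. For transparent protocols, we give a necessary and sufficient condition (Theorem 3.9). This is our main result. It covers all positive formulas in an unrestricted environment. If agents act and receive in separate rounds, it covers all persistent formulas of the language of Section 2. Every protocol has a transparent version with the same communication pattern, in which no positive belief is lost unless it mentions particular messages (Theorem 3.10).
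3. For transparent protocols in both environments, we obtain exact versions of the two applications in [15] (Corollary 4.1, Theorems 5.1 and 5.3). The algorithm of [15] can return the empty set when all $f$ faulty agents are believed to be faulty. For general protocols, no exact condition is decidable (Theorem 4.3).
4. In the setting of (3), we decide arbitrarily nested positive beliefs that do not mention initial states in time $n^f$ times a polynomial. The problem is coNP-complete, and the Strong Exponential Time Hypothesis excludes time $O(n^{f-\varepsilon})$ for fixed $f\ge3$ (Theorem 6.1).

Several ingredients come from earlier work. Chandy and Misra [1] showed that fault-free asynchronous knowledge is governed by the causal past. Our canonical runs adapt the run modifications of [8], where faulty agents only reproduce the messages that are needed. Testing candidate fault sets for consistency is used in [6] and in system-level diagnosis [13]. Moses and Tuttle [11] used full-information protocols to maximize knowledge, and proved hardness of testing for knowledge, under synchronous omission failures.

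*Paper organization:* Section 2 recalls the model, and Section 3 contains the general conditions. Sections 4, 5 and 6 treat beliefs about faultiness, occurrences and other beliefs. Section 7 concludes. The proofs are in the appendix.

## 2 The Basic Model

We use the framework of [7] as presented in [15]. We suppress message identifiers and copy numbers, and write histories from left to right.

The set of **agents** is $\mathcal A=\{1,\dots,n\}$, and $0\le f<n$. The **haps** of an agent are its **actions**, which include all $\mathit{send}(k,\mu)$, and its **events**, which include all $\mathit{recv}(k,\mu)$. A **history** of agent $j$ is a sequence $g=\lambda\cdot X_1\cdots X_m$, where $\lambda\in\Omega_j$ is an initial state and the **steps** $X_l$ are sets of haps. We write $|g|=m$, $o\in g$ if some step contains $o$, and $g\preceq g'$ if $g$ is a prefix of $g'$. A **protocol** assigns to each history $g$ of $j$ a nonempty family $P_j(g)$ of sets of actions.

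A **run** $r$ starts from an arbitrary tuple of initial states, and $r_j(t)$ is the history of $j$ at time $t\in\mathbb N$. In round $t$, between times $t$ and $t+1$, the **environment** may give agent $j$:

- correct events;
- the command $go(j)$, upon which $j$ performs some set $D\in P_j(r_j(t))$;
- faulty events. These can make $j$ perceive an event that did not happen, or perform any action (or none) while recording another (or none). The faulty event $\mathit{fail}(j)$ performs and records nothing.

The events of one agent in one round must be coherent. In particular, the same event cannot be both correct and faked. The haps that $j$ records form a new step of its history. If it records nothing and does not get $go(j)$, its history is unchanged. An agent is **faulty** once it has had a faulty event. Every run satisfies:

- **(R1)** At most $f$ agents ever become faulty.
- **(R2)** A correct event $\mathit{recv}(k,\mu)$ occurs at $j$ only if $k$ sent $\mu$ to $j$, by its protocol or by a fault, in the same or an earlier round.

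Messages may thus be delayed, lost or duplicated. A general **agent context** of [15] may further restrict the environment's choices and impose a liveness condition.

Our exact results concern two environments, with no liveness condition and with finitely many haps in every step and round. The **free environment** allows all coherent choices. The **serial environment** allows all those in which no agent gets $go$ together with a correct event. In both, a finite run prefix can always be completed with empty rounds.

**Epistemics.** Formulas are evaluated at **points** $(r,t)$. We use four kinds of atoms:

- $\mathit{faulty}_j$, whose negation is $\mathit{correct}_j$;
- $\mathit{occ}_j(o)$, meaning $o\in r_j(t)$;
- $\overline{\mathit{occ}}_j(o)$, meaning that $o$ has **occurred correctly** at $j$, as a correct event or a protocol action;
- $\mathit{init}_j(\lambda)$, meaning $r_j(0)=\lambda$.

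Put $\overline{\mathit{occ}}(o)=\bigvee_j\overline{\mathit{occ}}_j(o)$. The language $\mathfrak L$ is built from these atoms with $\neg,\wedge,K_j$ and $\Box$. The formula $K_j\varphi$ holds if $\varphi$ holds at all points where $j$ has the same history, and $\Box\varphi$ holds if $\varphi$ holds now and at all later times of the run. The other atoms of [15], such as the time-stamped ones, are not in $\mathfrak L$.

We say that $B_j\varphi$ **holds at the history** $g$ if $\varphi$ holds at all points where $j$ is correct and has history $g$. Then $(r,t)\models B_j\varphi$ if and only if $B_j\varphi$ holds at $r_j(t)$.

A formula is **persistent** if, once true in a run, it stays true. It is **positive** if it is built from the four kinds of atoms with $\wedge,\vee$ and the operators $B_j$. Since $H_j\varphi$ is equivalent to $\mathit{faulty}_j\vee B_j\varphi$, positive formulas may also use hope.

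## 3 Basics of Fault-Tolerant Communication

We begin with arbitrary agent contexts. For a sequence $\sigma=(j_1,\dots,j_m)$ of agents, let $H_\sigma\varphi=H_{j_1}\cdots H_{j_m}\varphi$, which is $\varphi$ if $m=0$.

**Definition 3.1** ([15]). A message $\mu$ from $k$ to $i$ is *trustworthy for* $\psi$ if $B_k\psi$ holds at every point where $k$'s protocol allows sending $\mu$ to $i$. The sequence $(k)\circ\sigma$ is a *hope chain for* $\varphi$ in a history $h$ of $i$ if $\mathit{recv}(k,\mu)\in h$ for some $\mu$ that is trustworthy for $H_\sigma\varphi$.

We use the following result [15, Corollary 3.11]:

$$\text{If $\varphi$ is persistent and $\sigma$ is a hope chain for $\varphi$ in $r_i(t)$, then }(r,t)\models B_iH_\sigma\varphi.\tag{1}$$

The beliefs of a correct agent are true. Hence, under the hypothesis of (1),

$$\text{if $i$ and all agents on $\sigma$ are correct at $(r,t)$, then }(r,t)\models\varphi.\tag{2}$$

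**Definition 3.2.** A set $S\subseteq\mathcal A$ is a *conflict* for a history $h$ of $i$ if $B_i\bigvee_{j\in S}\mathit{faulty}_j$ holds at $h$.

By (2), a hope chain for $\mathit{faulty}_\ell$ together with $\ell$ forms a conflict. So do the agents on any hope chains for persistent formulas that cannot all be true at once.

**Theorem 3.3.** *Consider any agent context with at most $f$ byzantine agents. Let $\varphi$ be persistent, let $h$ be a history of $i$, and let $\mathcal C$ be a family of conflicts for $h$. Suppose that every $T\subseteq\mathcal A\setminus\{i\}$ with $|T|\le f$ that meets all members of $\mathcal C$ is disjoint from some hope chain for $\varphi$ in $h$. Then $B_i\varphi$ holds at $h$.*

The main theorem of [15] (Theorem 3.18 there) follows by taking the singletons of $F$ as conflicts: a set $T\supseteq F$ of size at most $f$ meets at most $f-|F|$ disjoint chains that avoid $F$. Taking $\mathcal C=\varnothing$ gives the cut condition of [9]. Example 5.2 shows that Theorem 3.3 applies in cases where both fail.

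For an exact condition, the agent must be able to tell what a message says about its sender.

**Definition 3.4.** Suppose that for all $k,j,\mu$ there is at most one pair $(g,D)$ with $D\in P_k(g)$ and $\mathit{send}(j,\mu)\in D$. If this pair exists, the *report* of the message is
$$\mathrm{rep}(k,j,\mu)=g\cdot D.$$
A *node* is a pair $(j,g)$ of an agent and one of its histories. It *cites* the node $(k,\mathrm{rep}(k,j,\mu))$ whenever $\mathit{recv}(k,\mu)\in g$ and the report exists. The *view* $V(i,h)$ consists of the nodes reachable from $(i,h)$ by citations, including $(i,h)$. The protocol is **transparent** if reports are unique in this sense and all views are finite.

Nothing is signed, so a faulty agent may invent reports about itself and about others.

Our examples use the **relay protocol**, $P_j(g)=\{\{\mathit{send}(k,g)\}:k\in\mathcal A\}$, in which an activated agent sends its history to one agent. Its messages are the finitely nested histories and one junk message $\sharp$. All agents have the single initial state $\lambda$ and can observe an external event $o$. This protocol is transparent.

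In the rest of this section, the environment is free or serial.

A history of $j$ is **legal** if each step $X$, following the prefix $g$, is either a nonempty set of events or has the form $D\cup E$ with $D\in P_j(g)$ and $E$ a set of events. In the serial environment we require $E=\varnothing$.

A report omits any events that the sender perceives in the round of sending. We therefore write $g\sqsubseteq g'$ if either

- $g\preceq g'$, or
- $g=g_0\cdot D$ and $g_0\cdot X\preceq g'$, where $D\neq\varnothing$ is the set of actions in $X$.

This is a partial order. The histories below a given history form a chain, and those below a legal history are legal. In the serial environment, the histories below a legal history are just its prefixes.

**Definition 3.5.** Let the protocol be transparent, let $h$ be a history of $i$, and let $T\subseteq\mathcal A\setminus\{i\}$ with $|T|\le f$. The *cone* $C_T(i,h)$ consists of the nodes reachable from $(i,h)$ by citations without visiting a node of an agent in $T$. We call $T$ an **explanation** of $h$ if:

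- **(E1)** For every $(j,g)$ in the cone, $g$ is legal, and $\mathrm{rep}(k,j,\mu)$ exists whenever $\mathit{recv}(k,\mu)\in g$ and $k\notin T$.
- **(E2)** The histories of each agent $j$ appearing in the cone form a $\sqsubseteq$-chain. Its largest element is denoted by $w_j$, and $w_i=h$.
- **(E3)** There are positive integers $\theta(j,l)$ for $1\le l\le|w_j|$, strictly increasing in $l$, such that $\theta(k,|\mathrm{rep}(k,j,\mu)|)\le\theta(j,l)$ whenever $k\notin T$ and step $l$ of $w_j$ contains $\mathit{recv}(k,\mu)$.

Informally, once everything learned through $T$ is discarded, the remaining reports obey the protocol, agree with one another, and can be scheduled.

**Definition 3.6.** The *snapshot* of a point consists of all agents' histories, the set of faulty agents, and, for each agent, the set of haps that have occurred correctly at it. For snapshots, $W\le W'$ means that corresponding histories are related by $\sqsubseteq$ and corresponding sets by $\subseteq$.

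Let $T$ be an explanation of $h$, and let $\vec\lambda$ be a tuple of initial states that agrees with the histories in the cone. Put $w_j=\lambda_j$ for agents that do not appear in the cone, which include those in $T$. The **canonical snapshot** $W(T,\vec\lambda)$ of $(i,h)$ has the histories $w_j$ and the fault set $T$, and its correct occurrences at $j$ are the haps in $w_j$.

**Lemma 3.7.** *Let the protocol be transparent.*

*(a) If $i$ is correct and has history $h$ at $(r,t)$, then the fault set $T$ at $(r,t)$ is an explanation of $h$. The initial states $\vec\lambda$ of $r$ agree with its cone, and $W(T,\vec\lambda)$ lies below the snapshot of $(r,t)$.*

*(b) Every canonical snapshot is the snapshot of some point.*

**Lemma 3.8.** *If a positive formula holds at a point with snapshot $W$, it holds at every point with a snapshot $W'\ge W$. In particular, positive formulas are persistent.*

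A formula *holds in* a snapshot if it holds at all points with that snapshot. For a $\Box$-free formula, all these points give the same truth value.

**Theorem 3.9 (Main theorem).** *Let the protocol be transparent, and suppose that*

*(a) $\varphi$ is positive and the environment is free or serial, or*

*(b) $\varphi\in\mathfrak L$ is persistent and the environment is serial.*

*Then, for every history $h$ of an agent $i$,*
$$B_i\varphi\text{ holds at }h\quad\Longleftrightarrow\quad\varphi\text{ holds in every canonical snapshot of }(i,h).$$

The definition of belief ranges over infinitely many runs, in which agents may fail at any time and take any number of unreported steps. The theorem replaces these runs by one explicit snapshot for each explanation and each choice of the unreported initial states.

Any protocol $Q$ has a transparent version $Q^+$. Its messages form the least set that contains the messages $m$ of $Q$ and all formal triples $\langle m,g,D\rangle$, where $g$ is a history over the enlarged message set and $D$ is a finite set of actions of $Q$. Let $\lfloor\cdot\rfloor$ replace each such triple by $m$. Define
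$$Q^+_j(g)=\{D^g: D\in Q_j(\lfloor g\rfloor)\},$$
where $D^g$ arises from $D$ by replacing each $\mathit{send}(k,m)$ with $\mathit{send}(k,\langle m,g,D\rangle)$.

**Theorem 3.10.** *In the free or serial environment, $Q^+$ is transparent, and erasing the annotations gives a map $r\mapsto\lfloor r\rfloor$ from the runs of $Q^+$ onto the runs of $Q$. If $\varphi$ is positive and mentions no send or receive hap, then $(\lfloor r\rfloor,t)\models\varphi$ under $Q$ implies $(r,t)\models\varphi$ under $Q^+$.*

For such $\varphi$, the condition of Theorem 3.9, applied to the annotated history, is therefore necessary for $B_i\varphi$ under every protocol.

## 4 Belief Gain About Faultiness

Lemma 3.7 immediately gives the agent's complete picture of who may be faulty.

**Corollary 4.1.** *For a transparent protocol in the free or serial environment, the explanations of $h$ are exactly the fault sets of the points where $i$ is correct and has history $h$. Consequently, at $h$:*

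1. *$B_i\,\mathit{faulty}_j$ holds if and only if $j$ belongs to every explanation.*
2. *$B_i\,\mathit{correct}_j$ holds if and only if $j$ belongs to no explanation.*
3. *A set is a conflict if and only if it meets every explanation.*

The gap between this criterion and Algorithm 1 of [15] can be as large as possible.

**Example 4.2.** Use the relay protocol with $f\ge1$ and agents $i,a_1,\dots,a_{f+1},b_1,\dots,b_f$. Each $b_l$ is faulty and sends the message $\lambda$ to $i$ and to every $a_m$. Each $a_m$ receives these messages and then sends its history to $i$. Agent $i$ receives everything sent to it and performs no action.

The message $\lambda$ from $b_l$ to an agent $x$ has the report $\lambda\cdot\{\mathit{send}(x,\lambda)\}$. These reports are incomparable for different $x$. Any set $T$ of size at most $f$ omits some $a_m$, so it violates (E2) if it also omits $b_l$. Hence $i$ believes all of $b_1,\dots,b_f$ to be faulty.

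However, each message received by $i$, taken alone, also reaches $i$ from the same sender in some fault-free run. None is therefore obviously faulty in the sense of [15], and by (2) none gives a hope chain for any $\mathit{faulty}_j$. Algorithm 1 of [15] returns $\varnothing$.

Some assumption on the protocol is unavoidable if an exact condition is to be checkable.

**Theorem 4.3.** *For $n=2$ and $f=1$, there is a deterministic polynomial-time protocol such that, in the free or serial environment, it is undecidable whether $B_1\,\mathit{faulty}_2$ holds at a given history.*

## 5 Belief Gain About Occurrences of Haps

For occurrences of events, the main theorem can be expressed in terms of hope chains.

**Theorem 5.1.** *For a transparent protocol in the free or serial environment, a history $h$ of $i$ and a hap $o$, the following are equivalent:*

*(i) $B_i\,\overline{\mathit{occ}}(o)$ holds at $h$.*

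*(ii) For every explanation $T$, some history in $C_T(i,h)$ contains $o$.*

*If $o$ is an event and $o\notin h$, they are also equivalent to:*

*(iii) Every explanation is disjoint from some hope chain for $\overline{\mathit{occ}}(o)$ in $h$.*

*(iv) The hypothesis of Theorem 3.3 holds for $\overline{\mathit{occ}}(o)$ and the family of all conflicts.*

**Example 5.2.** Use the relay protocol with $f\ge1$ and agents $i,c,a_1,b_1,\dots,a_f,b_f$. Each $b_l$ is faulty and sends $\lambda$ to $i$ and to $a_l$. Agent $a_l$ receives this message and then sends its history to $i$. Agent $c$ observes $o$ and then sends its history to $i$. Agent $i$ receives all messages sent to it.

By (E2), every explanation meets each pair $\{a_l,b_l\}$. Conversely, choosing one agent from each pair satisfies (E1)–(E3). These $2^f$ choices are therefore all the explanations. No agent is believed to be faulty. No explanation contains $c$, so $B_i\,\overline{\mathit{occ}}(o)$ holds.

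Each message from $a_l$ or $b_l$ also reaches $i$ in a fault-free run in which $o$ never occurs. By (2), every hope chain for $\overline{\mathit{occ}}(o)$ thus starts with $c$. There are not even two disjoint chains, where [15] requires $f+1$, and a single agent cuts all chains.

Schlögl and Schmid also give sufficient conditions [15, Section 5] for believing that $k$ agents who stay correct forever believe in an occurrence. The formula in question is
$$\Gamma_k=\bigvee_{G\subseteq\mathcal A,\ |G|=k}\ \bigwedge_{j\in G}\bigl(\Box\,\mathit{correct}_j\wedge B_j\,\overline{\mathit{occ}}(o)\bigr).$$

**Theorem 5.3.** *Let the protocol be transparent, let the environment be free or serial, and let $1\le k\le n-f$. Then $B_i\Gamma_k$ holds at $h$ if and only if, for every explanation $T$, there are at least $k+f-|T|$ agents $j$ in $C_T(i,h)$ such that $B_j\,\overline{\mathit{occ}}(o)$ holds at $w_j$.*

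The inner beliefs are decided by Theorem 5.1. Agents that have come to believe in the occurrence through messages count here just as direct witnesses do.

## 6 Belief Gain About Beliefs

Every history in a canonical snapshot is either initial or part of the agent's view. Theorem 3.9 can therefore be applied recursively without meeting any other histories.

The input of the following algorithm consists of $n$, $f$, a positive formula $\varphi$ without $\mathit{init}$ atoms, and the view $V(i,h)$. The view is given with its citations, and with marks on illegal histories and on receipts that have no report. For the relay protocol, these data can be computed from $h$ in polynomial time. Let $N$ be $n$ plus the length of the input.

**Algorithm 1** (decides whether $B_i\varphi$ holds at $h$).

1. Fix an initial state $\lambda_k^*$ for each agent $k$, and add the nodes $(k,\lambda_k^*)$ to the view.
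2. For each subformula $B_j\psi$ of $B_i\varphi$, innermost first, and each node $(j,g)$ of the enlarged view:
   - List the explanations $T$ of $g$.
   - For each of them, compute the histories $w_k$, taking $w_k=\lambda_k^*$ outside the cone.
   - Evaluate $\psi$, reading $\mathit{faulty}_k$ as $k\in T$, both $\mathit{occ}_k(o)$ and $\overline{\mathit{occ}}_k(o)$ as $o\in w_k$, and $B_k\eta$ as $\mathrm{Bel}[k,w_k,\eta]$.
   - Set $\mathrm{Bel}[j,g,\psi]$ to true if all these evaluations are true, and to false otherwise.
3. Return $\mathrm{Bel}[i,h,\varphi]$.

**Theorem 6.1.** *Consider transparent protocols in the free or serial environment, and positive formulas without $\mathit{init}$ atoms.*

*(a) Algorithm 1 is correct and runs in time $n^fN^{O(1)}$, where the exponent of $N$ is an absolute constant.*

*(b) With $f$ as part of the input, the problem is coNP-complete. It is hard already for the relay protocol, $\varphi=\overline{\mathit{occ}}(o)$, $n>3f$, and histories that occur at a correct agent.*

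*(c) If, for some fixed $f\ge3$ and $\varepsilon>0$, the instances of size $O(n^2\log n)$ can be decided in time $O(n^{f-\varepsilon})$, then the Strong Exponential Time Hypothesis is false.*

## 7 Conclusions

For transparent protocols in the two environments considered, an agent's positive beliefs are determined by the fault sets that explain its history and by the canonical snapshots of those sets. In the serial environment, the same is true for all persistent formulas of $\mathfrak L$. This answers the necessity question of [15] for these systems, and the resulting tests let an agent act at the first moment at which it has the required belief.

We leave open an exact condition for non-positive persistent formulas in the free environment, where a report need not reveal the sender's whole last step. We also leave open whether belief in formulas with nested negations is decidable for the relay protocol.

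## References

[1] K. M. Chandy and J. Misra. How processes learn. *Distributed Computing* 1, 1986.

[2] H. van Ditmarsch, K. Fruzsa and R. Kuznets. A new hope. *Advances in Modal Logic* 14, 2022.

[3] D. Dolev. The Byzantine generals strike again. *Journal of Algorithms* 3, 1982.

[4] K. Fruzsa, R. Kuznets and U. Schmid. Fire! *TARK 2021*, EPTCS 335.

[5] J. Y. Halpern and Y. Moses. Knowledge and common knowledge in a distributed environment. *Journal of the ACM* 37, 1990.

[6] A. Hesterberg, A. Lincoln and J. Lynch. Improved connectivity condition for Byzantine fault tolerance. arXiv:1503.02774.

[7] R. Kuznets, L. Prosperi, U. Schmid and K. Fruzsa. Epistemic reasoning with byzantine-faulty agents. *FroCoS 2019*.

[8] R. Kuznets, L. Prosperi, U. Schmid and K. Fruzsa. Causality and epistemic reasoning in byzantine multi-agent systems. *TARK 2019*, EPTCS 297.

[9] A. Maurer, S. Tixeuil and X. Défago. Reliable communication in a dynamic network in the presence of Byzantine faults. arXiv:1402.0121.

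[10] Y. Moses. Relating knowledge and coordinated action: The Knowledge of Preconditions principle. *TARK 2015*, EPTCS 215.

[11] Y. Moses and M. R. Tuttle. Programming simultaneous actions using common knowledge. *Algorithmica* 3, 1988.

[12] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA 2010*.

[13] F. P. Preparata, G. Metze and R. T. Chien. On the connection assignment problem of diagnosable systems. *IEEE Transactions on Electronic Computers* 16, 1967.

[14] H. Rincon Galeana and U. Schmid. Network abstractions for characterizing communication requirements in asynchronous distributed systems. arXiv:2310.12615.

[15] T. Schlögl and U. Schmid. A sufficient condition for gaining belief in byzantine fault-tolerant distributed systems. *TARK 2023*, EPTCS 379. Numbering follows arXiv:2304.00389.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 3.3.** Take a point where $i$ is correct and has history $h$. Its fault set $T$ omits $i$, has size at most $f$, and meets every conflict. By hypothesis, $T$ is disjoint from some hope chain for $\varphi$. By (2), $\varphi$ holds at the point. ∎

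**Proof of Lemma 3.7(a).**

1. We show by induction along citations that every $(j,g)\in C_T(i,h)$ satisfies $g\sqsubseteq r_j(t)$. This holds for $(i,h)$. Suppose it holds for $(j,g)$, and that step $l$ of $g$ contains $\mathit{recv}(k,\mu)$ with $k\notin T$.

2. Step $l$ of $r_j(t)$ then contains this receipt as well. Let $u<t$ be the round in which that step was appended. Since $j\notin T$, the receipt is a correct event. By (R2), $k$ sent $\mu$ to $j$ in some round $v\le u$.

3. Since $k\notin T$, it did so by performing a set $D\in P_k(r_k(v))$, and $D$ is the set of actions in the step that $k$ appended in round $v$. Hence the report exists, and
$$\mathrm{rep}(k,j,\mu)=r_k(v)\cdot D\sqsubseteq r_k(t).$$
This completes the induction.

4. The history of a correct agent is legal, and so is every history below it. Together with step 3, this gives (E1).

5. The histories below $r_j(t)$ form a chain, and $h=r_i(t)$. This gives (E2).

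6. Let $\theta(j,l)$ be one more than the round in which step $l$ of $r_j(t)$ was appended. The inequality $v\le u$ in step 2 gives (E3).

7. We have $w_j\sqsubseteq r_j(t)$ for every agent in the cone, so the initial states of $r$ agree with the cone. For the other agents, $w_j=r_j(0)$. Agents in the cone are correct at $(r,t)$, so all haps in their histories occurred correctly. Thus $W(T,\vec\lambda)$ lies below the snapshot of $(r,t)$. ∎

**Proof of Lemma 3.7(b).** We construct a run prefix from the initial states $\vec\lambda$, called the *canonical prefix*.

1. In round $0$, each $k\in T$ gets $\mathit{fail}(k)$. For every $j$ and $\mu$ with $\mathit{recv}(k,\mu)\in w_j$, it also sends $\mu$ to $j$ by a fault that leaves no record. Its history remains $\lambda_k$.

2. Take $\theta$ from (E3). In round $\theta(j,l)$, agent $j$ executes step $l$ of $w_j$. If this step is a nonempty set of events, $j$ gets them as correct events. Otherwise, by (E1), the step is $D\cup E$ with $D$ allowed by the protocol. Then $j$ gets $go(j)$ and the correct events $E$, and performs $D$. Nothing else happens, and the prefix ends after the last of these rounds.

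3. Legality ensures that the environment allows these choices. Condition (R1) holds because $|T|\le f$.

4. For (R2), consider a receipt $\mathit{recv}(k,\mu)$ in step $l$ of $w_j$. If $k\in T$, the message was sent in round $0$. If $k\notin T$, its report $g\cdot D$ exists by (E1) and belongs to the cone, so $g\cdot D\sqsubseteq w_k$. Step $|g|+1$ of $w_k$ therefore contains $\mathit{send}(j,\mu)$. By (E3), it is executed no later than round $\theta(j,l)$.

At the end of the prefix, the snapshot is $W(T,\vec\lambda)$. ∎

**Proof of Lemma 3.8.** Snapshots increase along a run, so the second claim follows from the first. We prove the first by induction on the formula. Atoms, conjunctions and disjunctions are immediate.

Suppose that $B_j\psi$ holds at $g$ and that $g\sqsubseteq g'$. Let $(r,t)$ be any point where $j$ is correct and has history $g'$. It suffices to find a point where $j$ is correct and has history $g$, and whose snapshot lies below that of $(r,t)$. Indeed, $\psi$ holds at such a point, and hence at $(r,t)$ by the induction hypothesis.

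1. If $g\preceq g'$, some point $(r,u)$ with $u\le t$ will do, since histories grow by at most one step per round.

2. Otherwise $g=g_0\cdot D$, and in some round $v<t$ the history of $j$ grows from $g_0$ to $g_0\cdot X$, where $D$ is the set of actions in $X$. Follow $r$ through round $v$, but omit the correct events of $j$ in that round. No send is changed, so this is a run prefix. At time $v+1$, agent $j$ is correct and has history $g$, and the snapshot lies below that of $(r,t)$. ∎

**Proof of Theorem 3.9.** At a point whose snapshot is canonical for $(i,h)$, agent $i$ is correct and has history $h$. This proves the implication from left to right.

For the converse, assume that $\varphi$ holds in all canonical snapshots. Let $(r,t)$ be a point where $i$ is correct and has history $h$. Let $T$ be its fault set, and let $\vec\lambda$ be the initial states of $r$. By Lemma 3.7, $W=W(T,\vec\lambda)$ is canonical, is the snapshot of some point, and lies below the snapshot of $(r,t)$. We must show $(r,t)\models\varphi$.

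In case (a), this follows from Lemma 3.8.

In case (b), we build a run $\rho$ that first reaches $W$ and then catches up with $r$.

1. For every agent $j$ we have $w_j\preceq r_j(t)$. For $j\notin T$, this follows from $w_j\sqsubseteq r_j(t)$, because the environment is serial and $r_j(t)$ is legal. For $j\in T$, we have $w_j=r_j(0)$.

2. Let $\rho$ begin with the canonical prefix of $W$, which has $s$ rounds, say. Call a pair $(j,u)$ *skipped* if
$$j\notin T,\qquad u<t,\qquad r_j(u+1)\preceq w_j.$$
In round $s+u$ of $\rho$, agent $j$ gets nothing if $(j,u)$ is skipped. Otherwise it gets the same correct events, faulty events and $go$ command as in round $u$ of $r$, and performs the same actions. If $(j,u)$ is skipped, then $j$ has no faulty event in round $u$ of $r$.

3. By step 1, $w_j$ and $r_j(u)$ are comparable under $\preceq$ for every $u$. We claim that $\rho_j(s+u)$ is the longer of the two, and that the copied actions are allowed by the protocol. The claim about histories holds for $u=0$, and we proceed by induction.

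   If $(j,u)$ is skipped, then $r_j(u)\preceq r_j(u+1)\preceq w_j$. The history in $\rho$ stays $w_j$, as required.

   If $(j,u)$ is not skipped, then $w_j\preceq r_j(u)$. This is clear if $j\in T$ or $u\ge t$. In the remaining case, $r_j(u+1)$ is strictly longer than $w_j$, and $r_j(u)$ is at most one step shorter than $r_j(u+1)$. Hence $\rho_j(s+u)=r_j(u)$. The copied actions are therefore allowed, and $\rho_j(s+u+1)=r_j(u+1)$.

4. In each round after the prefix, each agent gets either nothing or exactly what it gets in one round of $r$. The choices are thus coherent and serial. Every agent that fails in $\rho$ also fails in $r$, which gives (R1).

5. Consider a message that $k$ sends in round $v$ of $r$. If $(k,v)$ is not skipped, the message is sent in round $s+v$ of $\rho$. If $(k,v)$ is skipped, the send is a protocol action recorded in $r_k(v+1)\preceq w_k$, so it was performed in the canonical prefix. Thus (R2) carries over from $r$, and $\rho$ is a run.

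6. For every $u\ge t$, the points $(\rho,s+u)$ and $(r,u)$ have the same snapshot:
   - The histories agree by steps 1 and 3.
   - The fault sets agree. All faulty events of $r$ are copied, and the prefix makes only the agents of $T$ faulty, which are faulty at $(r,u)$.
   - The correct occurrences agree. Those of $j$ in skipped rounds lie in $w_j$, so they take place in the prefix. Conversely, those in the prefix are haps of some $w_j\preceq r_j(t)$ with $j\notin T$, so they occurred correctly in $r$ by time $t$.

7. The truth of a formula of $\mathfrak L$ at a point depends only on the sequence of snapshots from that point onwards. This follows by induction on the formula: atoms depend on the current snapshot, $K_j\psi$ depends on the current history of $j$, and $\Box$ passes to suffixes of the sequence.

8. By assumption, $(\rho,s)\models\varphi$. By persistence, $(\rho,s+t)\models\varphi$. Steps 6 and 7 now give $(r,t)\models\varphi$. ∎

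**Proof of Theorem 3.10.**

1. A message $\langle m,g,D\rangle$ determines both $g$ and $D^g$, and $Q^+$ never sends an unannotated message. So reports are unique. Every message received in the report $g\cdot D^g$ is a proper subterm of $\langle m,g,D\rangle$. So views are finite, and $Q^+$ is transparent.

2. Given a run $r$ of $Q^+$, erase the annotations in every round. If a faked event thereby coincides with a correct event of the same agent $j$ in that round, replace the faked one by $\mathit{fail}(j)$. Call the result $\lfloor r\rfloor$. Its histories are $\lfloor r_j(t)\rfloor$, its protocol actions obey $Q$, and it satisfies (R1) and (R2). The atoms that mention no send or receive keep their truth values.

3. Conversely, a run of $Q$ can be lifted round by round. Annotate the protocol actions as $Q^+$ prescribes, and leave the faulty events unchanged. Replace each correct receipt of $m$ from $k$ by the receipt of a message with erasure $m$ that $k$ has sent to this agent in that round or earlier. Such a message exists by (R2). This gives a run of $Q^+$ with the required erasure.

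4. The last claim follows by induction on $\varphi$. Only the case $B_j\psi$ needs an argument. Suppose that it holds at $(\lfloor r\rfloor,t)$, and let $j$ be correct at a point $(r',t')$ of $Q^+$ with $r'_j(t')=r_j(t)$. Then $j$ is correct at $(\lfloor r'\rfloor,t')$ and has the history $\lfloor r_j(t)\rfloor$ there. So $\psi$ holds at $(\lfloor r'\rfloor,t')$, and by the induction hypothesis at $(r',t')$. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.3.** Messages are natural numbers, read as codes of Turing machines. Agent 1 performs no actions. With history $g$, agent 2 sends to agent 1 all $x\le|g|$ such that machine $x$ halts on empty input within $|g|$ steps.

The history $\lambda\cdot\{\mathit{recv}(2,x)\}$ of agent 1 occurs for every $x$, since agent 2 may be faulty. Each $go(2)$ lengthens the history of agent 2. So this history of agent 1 occurs with both agents correct if and only if machine $x$ halts. Hence $B_1\,\mathit{faulty}_2$ holds at it if and only if machine $x$ does not halt. ∎

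### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** The equivalence of (i) and (ii) is Theorem 3.9(a) together with Lemma 3.7(b). Now let $o\notin h$ be an event.

*(ii) implies (iii).* Given an explanation $T$, choose a citation path
$$(i,h)=(j_0,g_0),\ (j_1,g_1),\ \dots,\ (j_m,g_m)$$
that avoids $T$ and has $o\in g_m$. Here $m\ge1$. For $l\ge1$, let $\mathit{recv}(j_l,\mu_l)\in g_{l-1}$ be a receipt with report $g_l=g_l'\cdot D_l$.

We show by downward induction on $l$ that $\mu_l$, as a message from $j_l$ to $j_{l-1}$, is trustworthy for $\psi_l=H_{j_{l+1}}\cdots H_{j_m}\overline{\mathit{occ}}(o)$. By transparency, the protocol allows this send only at the history $g_l'$, which contains all events of $g_l$.

- If $l=m$, then $o\in g'_m$, so $B_{j_m}\overline{\mathit{occ}}(o)$ holds at $g'_m$.
- If $l<m$, then $\mathit{recv}(j_{l+1},\mu_{l+1})\in g_l'$. By the induction hypothesis, $(j_{l+1},\dots,j_m)$ is a hope chain in $g_l'$. By (1), $B_{j_l}\psi_l$ holds at $g'_l$.

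Thus $(j_1,\dots,j_m)$ is a hope chain in $h$ that is disjoint from $T$.

*(iii) implies (iv).* Let $T\subseteq\mathcal A\setminus\{i\}$ with $|T|\le f$ meet all conflicts. Then $\mathcal A\setminus T$ is not a conflict. So there is a point where $i$ is correct and has history $h$, and all faulty agents lie in $T$. Follow its run up to that point, and then give $\mathit{fail}(j)$ to every $j\in T$. By Corollary 4.1, $T$ is an explanation, so (iii) applies to it.

*(iv) implies (i)* by Theorem 3.3. ∎

**Proof of Theorem 5.3.** Consider the positive formula
$$\Delta=\bigvee_{|G|=k+f}\ \bigwedge_{j\in G}H_j\,\overline{\mathit{occ}}(o).$$

1. The formula $\Delta$ implies $\Gamma_k$. Among $k+f$ agents at least $k$ never fail, and for them hope is belief. Hence $B_i\Delta$ implies $B_i\Gamma_k$.

2. Conversely, suppose that $\Delta$ fails at a point where $i$ is correct and has history $h$. Let $T$ be the fault set there, and let $Y$ be the set of correct agents that believe $\overline{\mathit{occ}}(o)$. Then $|T|+|Y|<k+f$.

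   Keep the run up to this point, and let $\min\{|Y|,f-|T|\}$ members of $Y$ fail in the next round. Fewer than $k$ members of $Y$ stay correct. So $\Gamma_k$ fails at the corresponding point of the new run, where $i$ is correct and has history $h$. Hence $B_i\Gamma_k$ implies $B_i\Delta$.

3. By Theorem 3.9(a), $B_i\Delta$ holds at $h$ if and only if, in every $W(T,\vec\lambda)$, at least $k+f$ agents hope $\overline{\mathit{occ}}(o)$. The $|T|$ faulty agents do. A correct agent outside the cone does not, since its history is initial and is therefore also its history at some point at time $0$. An agent $j$ in the cone does if and only if $B_j\overline{\mathit{occ}}(o)$ holds at $w_j$. ∎

### A.4 Proofs for Section 6

**Proof of Theorem 6.1(a).**

1. We first justify fixing the unreported initial states. Call a snapshot *blank* if all its histories are initial. We claim that the truth of a positive formula without $\mathit{init}$ atoms in a blank snapshot depends only on the fault set.

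   Atoms and Boolean connectives are immediate. For $B_k\eta$, note that every $T\subseteq\mathcal A\setminus\{k\}$ with $|T|\le f$ explains an initial history of $k$, and that all the corresponding canonical snapshots are blank. By Theorem 3.9(a) and the induction hypothesis, $B_k\eta$ has the same truth value at all initial histories of $k$.

2. It follows that the truth of such a formula in $W(T,\vec\lambda)$ does not depend on the initial states chosen outside the cone.

3. The view of any node of the enlarged view is contained in the enlarged view. Hence all table entries that the algorithm reads have been computed before. By Theorem 3.9(a) and induction on $\psi$, the entry $\mathrm{Bel}[j,g,\psi]$ is the truth value of $B_j\psi$ at $g$.

4. There are $N^{O(1)}$ entries, and each has $\sum_{m\le f}\binom{n-1}{m}\le n^f$ candidate sets $T$. Computing a cone and checking (E1) and (E2) takes polynomial time.

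5. For (E3), form a directed graph on the steps of the histories $w_j$. It has an arc from each step to the next step of the same agent, and an arc from the sending step to the receiving step for each constraint in (E3). If a cycle contains an arc of the first kind, no $\theta$ exists. Otherwise, numbering the strongly connected components in topological order gives $\theta$. This check also takes polynomial time. ∎

**Proof of Theorem 6.1(b).** A certificate for a negative answer consists of a set $Z$ of table entries that contains the queried entry, together with one explanation for each entry of $Z$. The verifier checks that each entry of $Z$ evaluates to false under its explanation, when the entries in $Z$ are read as false and all others as true.

Since $\wedge$ and $\vee$ are monotone, induction on the formula shows that all entries of an accepted $Z$ are false. Conversely, the set of all false entries, with suitable explanations, is accepted. So the problem is in coNP.

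For hardness, take an instance of Vertex Cover, consisting of a graph $G=(U,E)$ and an integer $k$ with $0\le k\le|U|-2$. Write $\tau$ for the size of a minimum vertex cover.

1. Obtain $G'$ from $G$ by adding $|U|-k-1$ new vertices, each adjacent to exactly the vertices of $U$. A vertex cover of $G'$ contains either all of $U$, or all new vertices and a cover of $G$. With $f=|U|$, this gives
$$\tau(G')=\min\{f,\ f-k-1+\tau(G)\}.$$

2. The agents are the vertices of $G'$, two further agents $c$ and $i$, and enough silent agents to make $n>3f$. For each vertex $u$ of $G'$, put
$$g_u=\lambda\cdot\{\mathit{recv}(v,\sharp): v\text{ is a neighbour of }u\text{ in }G'\}.$$
This history is legal, because $G'$ has no isolated vertex. Let $h$ have a single step, consisting of all $\mathit{recv}(u,g_u)$ and of $\mathit{recv}(c,\lambda\cdot\{o\})$.

3. Let $T\subseteq\mathcal A\setminus\{i\}$ with $|T|\le f$. The message $\sharp$ has no report. So (E1) holds if and only if every vertex outside $T$ has all its neighbours in $T$, that is, if and only if $T$ contains a vertex cover of $G'$. Each agent has at most one node in the view, and only $(i,h)$ cites anything, so (E2) and (E3) always hold. In particular, $U$ is an explanation, and $h$ occurs with $i$ correct.

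4. A history in the cone contains $o$ if and only if $c\notin T$. By Theorem 5.1, $B_i\overline{\mathit{occ}}(o)$ holds at $h$ if and only if no explanation contains $c$. This is equivalent to $\tau(G')\ge f$, and hence to $\tau(G)>k$. ∎

**Proof of Theorem 6.1(c).** Pătraşcu and Williams [12] proved the following. If, for some fixed $f\ge3$ and $\varepsilon>0$, one can decide in time $O(m^{f-\varepsilon})$ whether an $m$-vertex graph has a dominating set of size at most $f$, then the Strong Exponential Time Hypothesis is false.

Given such a graph, use the relay protocol with its vertices and one further agent $i$ as the agents. Every vertex observes $o$ and then sends its history to $i$, who receives all these messages. Every set $T$ of at most $f$ vertices explains the resulting history. Let $S_u$ consist of the vertex $u$ and its neighbours, and put
$$\varphi=\bigvee_u\ \bigwedge_{v\in S_u}\overline{\mathit{occ}}_v(o).$$
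This formula fails in the canonical snapshot of $T$ if and only if $T$ meets every $S_u$, that is, if and only if $T$ is a dominating set. By Theorem 3.9(a), $B_i\varphi$ holds if and only if there is no dominating set of size at most $f$.

The instance has $n=m+1$ agents and is built in time $O(m^2\log m)$. We may assume $\varepsilon\le1/2$, so this is within $O(m^{f-\varepsilon})$. ∎
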